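\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thmm}{Theorem}
\newtheorem{lemm}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\Bb}{\beta_{\rm b}}
\newcommand{\Bs}{\beta_{\rm s}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[Pairs Trading with Any Number of Round Trips]{Pairs Trading with Any Number of Round Trips: Exact Splitting and an Inverse-Square Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies a risk-neutral pairs trader who may go long or short, must respect position limits, and may open at most $n$ round trips. For one pair, we prove that the problem splits exactly into one-share problems in which purchases and sales alternate. The discounted bid and ask prices may be any measurable processes dominated by an integrable random variable. For geometric Brownian motions with a nondegenerate ratio and a discount rate above both return rates, we obtain the optimal policy for every $n$ and all position limits. Its thresholds are monotone, and each solves one scalar equation. We then let several pairs share the $n$ round trips. Their drifts are driven by nondegenerate It\^o signals, which satisfy moment conditions but need not be Markov, and commissions are zero or scale like $n^{-3}$. We prove that $n^2$ times the shortfall from free and unlimited trading converges, and we identify the limit. Without commissions it is given by one scalar backward equation.
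\end{abstract}

\maketitle

\section{Introduction}

This paper asks how a pairs trader should spend a limited number of round trips. A pairs position is long in one stock and short in another \cite{GGR}, and a round trip opens such a position and later closes it. When trading is unlimited, optimal threshold rules are known under mean reversion \cite{SZ,NP} and under geometric Brownian motions \cite{TZZ}. A finite number of trades is usually handled by a recursion over the position and the number of trades left \cite{BE}; Suzuki \cite{Su} carries this out for long, flat and short positions under mean reversion. Crawford Das, Tie and Zhang \cite{CTZ} solve the case of one share and one round trip under geometric Brownian motions. When their trader may open in either direction, their four free boundaries collapse to two, and the flat value equals the sum of the long and short values. This comes out of the smooth-fit equations for that model.

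We show that this identity is the first case of a law that does not depend on the model. For any integrably bounded discounted prices, any position limits, and any caps on total purchases and total sales, the problem splits into one-share problems with alternating trades (Theorem \ref{split}). For continuous adapted prices that vanish at infinity, one nested family of buying sets and one of selling sets solve all these problems at once (Theorem \ref{nested}). In the model of \cite{CTZ} we find the resulting policy explicitly (Theorems \ref{hjb} and \ref{verif}). These results are exact and allow any fixed commission.

We then let several pairs compete for the same $n$ round trips, where the splitting no longer applies. We assume nondegenerate It\^o signals, moment conditions, and commissions that are zero or scale like $n^{-3}$. Mean reversion, regime switching and bounded path-dependent volatility are covered. The shortfall from free and unlimited trading is then $(\RR+o(1))/n^2$, where $\RR$ is the value of a convex problem (Theorem \ref{law}). Without commissions, $\RR$ is the largest initial value of a solution of
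\[
R_t=3\,\E\Big[\int_t^\infty R_s^{2/3}\,dA_s\,\Big|\,\F_t\Big],
\]
where $A$ is a weighted sum of the local times of the signals at zero. The reward is expected discounted profit throughout; risk penalties are not treated.

Several ideas come from earlier work. Slicing a control by inventory level \cite{GT} does not separate our problem, because the levels share the caps. We instead match trades in order of execution and group them by residue class. Such groupings are used in inventory theory \cite{MT,JM}, and \cite{BBP} has a related integrality result for swing options. The one-share recursion is classical in Dynkin games; see \cite{KQR}. For the effect of a cap of $n$ switches, \cite{HJ} gives an $O(1/n)$ bound under constant positive costs. The cube-root band for small costs, which motivates our cubic test function, appears in \cite{Di,LDPB}. Hedging with few trades is studied in \cite{Fu,GL}, under criteria that impose no hard cap. Fuel constraints lead to power nonlinearities in \cite{Sc}, and our backward equation is of the type met in stochastic differential utility \cite{SS}.

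\section{Problem Formulation}

The filtration $(\F_t)$ satisfies the usual conditions, and $\F_0$ is trivial. Let $a_t$ and $b_t$ be the discounted prices at which one share of the pairs position is bought and sold. We assume only that they are jointly measurable and that $|a_t|+|b_t|$ is bounded, for all $t$, by one integrable random variable. We put $a_\infty=b_\infty=0$, so a trade that is never made pays nothing.

The main example is the model of \cite{CTZ}:
\begin{equation}\label{gbm}
\begin{gathered}
dX^i_t=X^i_t\big(\mu_i\,dt+\sigma_{i1}\,dW^1_t+\sigma_{i2}\,dW^2_t\big),\qquad X_0^i=x_i>0,\quad i=1,2,\\
a_t=e^{-\rho t}(\Bb X^1_t-\Bs X^2_t),\qquad b_t=e^{-\rho t}(\Bs X^1_t-\Bb X^2_t).
\end{gathered}
\end{equation}
Here $\Bb=1+K$ and $\Bs=1-K$ with $0\le K<1$. In this model we always assume
\[
\rho>\max\{\mu_1,\mu_2\},\qquad \lambda:=\tfrac12\big[(\sigma_{11}-\sigma_{21})^2+(\sigma_{12}-\sigma_{22})^2\big]>0.
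\]
Then $e^{-\rho t}X^i_t\to0$, and its supremum has a finite moment of some order above one.

A \emph{mandate} consists of real numbers $\ell,m,p,q\ge0$ with $c:=\ell+m>0$. A \emph{strategy} is a pair $(B,S)$ of adapted, right-continuous, nondecreasing processes with $B_{0-}=S_{0-}=0$. They count the shares bought and sold. The strategy is admissible if
\[
-\ell\le B_t-S_t\le m,\qquad B_t\le p,\qquad S_t\le q\qquad\text{for all }t.
\]
The reward and the value function are
\[
J(B,S)=\E\Big[\int_{[0,\infty)}b\,dS-\int_{[0,\infty)}a\,dB\Big],\qquad V(\ell,m,p,q)=\sup J(B,S).
\]
The limits are measured from the initial position, which is therefore arbitrary. A trader who starts flat has opened $\max\{B_t,S_t\}$ round trips by time $t$, so a budget of $n$ round trips means $p=q=n$.

A \emph{chain} of length $n$ is a sequence of stopping times $\tau_1\le\dots\le\tau_n\le\infty$ at which one share is alternately bought and sold. According to whether it starts with a purchase or a sale, its best reward is
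\[
V_n^+=\sup\E[-a_{\tau_1}+b_{\tau_2}-\cdots],\qquad V_n^-=\sup\E[b_{\tau_1}-a_{\tau_2}+\cdots].
\]
Each sum has $n$ terms, and $V_0^\pm=0$.

\section{Properties of the Value Functions}

In this section we reduce every mandate to chains. Let $\nu(z)$ be the number of integers $j\ge0$ with $jc\le z$, and put
\begin{align*}
N^+(x)&=\min\{2\nu(p-x),\ 2\nu(q-x-\ell)+1\},&&0<x\le m,\\
N^-(x)&=\min\{2\nu(q-x),\ 2\nu(p-x-m)+1\},&&0<x\le \ell.
\end{align*}

\begin{thmm}\label{split}
For every mandate,
\begin{equation}\label{spliteq}
V(\ell,m,p,q)=\int_0^mV^+_{N^+(x)}\,dx+\int_0^\ell V^-_{N^-(x)}\,dx.
\end{equation}
If $\ell,m,p,q$ are integers, the same value is obtained with whole shares. In particular,
\[
V(1,1,n,n)=V_n^++V_n^-,\qquad V(0,1,n,n)=V^+_{2n}.
\]
\end{thmm}

\begin{proof}
\textbf{Step 1: Every strategy splits into chains.}
Let $(B,S)$ be admissible. For $z>0$, define the times of the purchase and the sale with label $z$:
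\[
\tau^+(z)=\inf\{t:B_t\ge z\},\qquad \tau^-(z)=\inf\{t:S_t\ge z\}.
\]
These are stopping times, and on every path
\begin{equation}\label{labels}
\int b\,dS-\int a\,dB=\int_0^\infty b_{\tau^-(z)}\,dz-\int_0^\infty a_{\tau^+(z)}\,dz.
\end{equation}
If $S_t\ge z+\ell$ then $B_t\ge z$, and if $B_t\ge z+m$ then $S_t\ge z$. Hence
\begin{equation}\label{chains}
\begin{aligned}
&\tau^+(x)\le\tau^-(x+\ell)\le\tau^+(x+c)\le\tau^-(x+\ell+c)\le\cdots,&&0<x\le m,\\
&\tau^-(x)\le\tau^+(x+m)\le\tau^-(x+c)\le\tau^+(x+m+c)\le\cdots,&&0<x\le\ell.
\end{aligned}
\end{equation}
The purchase labels in the first line fill $(0,m]+c\mathbb Z_+$, and those in the second fill $(m,c]+c\mathbb Z_+$. So each purchase label occurs exactly once in \eqref{chains}. The same holds for sale labels.

A purchase label above $p$, or a sale label above $q$, has time $\infty$, and so do all later terms of its sequence. The number of terms before the first such label is $N^+(x)$ in the first line and $N^-(x)$ in the second. Thus \eqref{chains} consists of chains of these deterministic lengths. Grouping \eqref{labels} by chains and applying Fubini's theorem gives ``$\le$'' in \eqref{spliteq}.

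\textbf{Step 2: Chains can be run separately.}
Only finitely many lengths occur. For each length and each type of first trade, choose an $\varepsilon$-optimal chain. Assign to each $x$ in each line of \eqref{chains} the chosen chain of length $N^\pm(x)$, and integrate the purchase and sale counts with respect to $dx$.

Chains of the first type hold $0$ or $1$ share, and those of the second hold $0$ or $-1$. The total position therefore lies in $[-\ell,m]$. Each chain makes at most as many purchases as it has purchase labels in $(0,p]$, so total purchases are at most $p$. Likewise total sales are at most $q$. The reward is within $c\varepsilon$ of the right side of \eqref{spliteq}.

For an integer mandate, $N^\pm$ is constant on each interval $(j-1,j]$, so this strategy trades whole shares. For $(1,1,n,n)$ we have $N^\pm=\min\{2\lceil n/2\rceil,2\lfloor n/2\rfloor+1\}=n$. For $(0,1,n,n)$ we have $N^+=2n$.
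\end{proof}

The case $V(1,1,1,1)=V_1^++V_1^-$ is the identity seen in \cite{CTZ}. Neither step creates a new trading time, so the theorem also holds when all trades are confined to prescribed random sets of times.

For the rest of this section, let $a$ and $b$ be adapted and continuous, with limit $0$ at infinity. We use the following classical fact \cite{EK}. Suppose a reward process on $[0,\infty]$ is adapted, c\`adl\`ag, of class (D), and continuous in expectation along increasing sequences of stopping times. Then its Snell envelope has the same properties, and from any stopping time it is optimal to stop when the two first agree.

Put $U_0^\pm=0$. Let $U_n^+$ and $U_n^-$ be the Snell envelopes of $U^-_{n-1}-a$ and $U^+_{n-1}+b$, and define the random sets of times
\[
\Gamma_n^+=\{U_n^+=U_{n-1}^--a\},\qquad \Gamma_n^-=\{U_n^-=U_{n-1}^++b\}.
\]
By induction, $U_n^\pm(t)$ is the best conditional reward of a chain of length $n$ that trades at or after $t$. It is attained by successive entrance times into these sets.

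\begin{thmm}\label{nested}
For such prices, $\Gamma_1^+\subset\Gamma_2^+\subset\cdots$ and $\Gamma_1^-\subset\Gamma_2^-\subset\cdots$ almost surely. For every mandate it is optimal to run the chains of \eqref{spliteq} as follows. A chain with $j$ trades left acts on entering $\Gamma_j^+$ if its next trade is a purchase, and on entering $\Gamma_j^-$ if it is a sale.
\end{thmm}

\begin{proof}
Optimality is Step 2 above with $\varepsilon=0$. Now fix $t$, and take optimal chains for $U_{n+1}^+(t)$ and $U^-_{n-1}(t)$. Together they contain $n$ purchases and $n$ sales, so their sum is admissible for $(1,1,n,n)$. Step 1 rearranges it, path by path, into two chains of length $n$, one of each type, that trade at or after $t$. Therefore $U_{n+1}^++U_{n-1}^-\le U_n^++U_n^-$, simultaneously for all $t$ by right continuity. It follows that
\[
0\le U^+_{n+1}-U_n^-+a\le U_n^+-U_{n-1}^-+a,
\]
which gives $\Gamma_n^+\subset\Gamma_{n+1}^+$. The selling sets are treated in the same way.
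\end{proof}

\section{HJB Equations}

In this section we solve the chain problems in the model \eqref{gbm}. Following \cite{TZZ,CTZ}, we look for values $x_1w_n^\pm(y)$ with $y=x_2/x_1$. The generator reduces to
\[
\LL w=\lambda y^2w''+(\mu_2-\mu_1)yw'+\mu_1w.
\]
The solutions of $(\rho-\LL)w=0$ are spanned by $y^{\delta_1}$ and $y^{\delta_2}$, where $\delta_2<0$, $\delta_1>1$, and
\begin{equation}\label{roots}
-\lambda\delta_1\delta_2=\rho-\mu_1,\qquad \lambda(\delta_1-1)(1-\delta_2)=\rho-\mu_2.
\end{equation}
Write $\delta=\delta_1-\delta_2$, $\varphi_+(y)=\Bs y-\Bb$ and $\varphi_-(y)=\Bb y-\Bs$. With $w_0^\pm=0$, the HJB equations are
\begin{equation}\label{HJB}
\begin{cases}
\min\{(\rho-\LL)w_n^+,\ w_n^+-w_{n-1}^--\varphi_+\}=0,\\
\min\{(\rho-\LL)w_n^-,\ w_n^--w_{n-1}^++\varphi_-\}=0.
\end{cases}
\end{equation}
Let $\beta=\Bb/\Bs\ge1$ and $y_*=(\rho-\mu_1)/(\rho-\mu_2)$. The function $f_\pm=(\rho-\LL)\varphi_\pm$ is affine and increasing, and it vanishes at $y_\pm=\beta^{\pm1}y_*$.

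The function $Cy^{\delta_1}-Dy^{\delta_2}$ agrees with $\varphi_\pm$ to first order at $k$ exactly when $C$ and $D$ equal
\[
C_\pm(k)=\frac{k\varphi_\pm'(k)-\delta_2\varphi_\pm(k)}{\delta k^{\delta_1}},\qquad
D_\pm(k)=\frac{k\varphi_\pm'(k)-\delta_1\varphi_\pm(k)}{\delta k^{\delta_2}}.
\]
Smooth fit thus leads to the following recursion, with $C_0=D_0=0$:
\begin{equation}\label{rec}
\begin{aligned}
D_+(k_n^+)&=D_{n-1},&&k_n^+>y_+,&C_n&=C_+(k_n^+),\\
C_-(k_n^-)&=C_{n-1},&&0<k_n^-<y_-,&D_n&=D_-(k_n^-).
\end{aligned}
\end{equation}

\begin{thmm}\label{hjb}
The recursion \eqref{rec} has a unique solution, and
\[
k_1^-<k_2^-<\cdots<y_-\le y_+<\cdots<k_2^+<k_1^+.
\]
The functions
\[
w_n^+=\begin{cases}C_ny^{\delta_1},&y\le k_n^+,\\ w_{n-1}^-+\varphi_+,&y\ge k_n^+,\end{cases}
\qquad
w_n^-=\begin{cases}w_{n-1}^+-\varphi_-,&y\le k_n^-,\\ D_ny^{\delta_2},&y\ge k_n^-\end{cases}
\]
are $C^1$ and piecewise $C^2$, and they satisfy \eqref{HJB} off a finite set.
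\end{thmm}

\begin{proof}
\textbf{Step 1: The thresholds.}
By \eqref{roots},
\begin{equation}\label{deriv}
C_\pm'(k)=-\frac{f_\pm(k)}{\lambda\delta k^{\delta_1+1}},\qquad D_\pm'(k)=-\frac{f_\pm(k)}{\lambda\delta k^{\delta_2+1}}.
\end{equation}
On $[y_+,\infty)$, the function $C_+$ decreases strictly to $0$ and $D_+$ decreases strictly to $-\infty$. On $(0,y_-]$, the function $C_-$ increases strictly from $-\infty$ and $D_-$ increases strictly from $0$. Substitution gives
\[
D_+(y_+)=\beta^{1-2\delta_2}D_-(y_-),\qquad C_-(y_-)=\beta^{2\delta_1-1}C_+(y_+),
\]
and both powers of $\beta$ are at least one.

Suppose $0\le C_{n-1}<C_+(y_+)$ and $0\le D_{n-1}<D_-(y_-)$. Then the equations for $k_n^\pm$ have unique roots, and $C_n,D_n$ are positive and obey the same bounds. If moreover $C_n>C_{n-1}$ and $D_n>D_{n-1}$, then $k_{n+1}^+<k_n^+$ and $k_{n+1}^->k_n^-$, whence $C_{n+1}>C_n$ and $D_{n+1}>D_n$. Induction proves the first assertion. The ordering of the thresholds and \eqref{rec} give the stated smoothness.

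\textbf{Step 2: The variational inequalities.}
We have $(\rho-\LL)w_n^+=0$ below $k_n^+$ and $(\rho-\LL)w_n^+=f_+>0$ above it. It remains to show that $\phi=w_n^+-w_{n-1}^--\varphi_+\ge0$ on $(0,k_n^+]$. For $n=1$, $\phi$ is convex there and has a double zero at $k_1^+$. For $n\ge2$ we consider three intervals.

On $(0,k_{n-1}^-]$ we have $\phi=(C_n-C_{n-2})y^{\delta_1}+\varphi_--\varphi_+\ge0$.

On $[y_+,k_n^+]$, write $\varphi_+(y)=C_+(y)y^{\delta_1}-D_+(y)y^{\delta_2}$. Then \eqref{rec} and \eqref{deriv} give
\[
\phi(y)=\frac1{\lambda\delta}\int_y^{k_n^+}f_+(z)\big[(y/z)^{\delta_2}-(y/z)^{\delta_1}\big]\frac{dz}z\ge0.
\]

On $(k_{n-1}^-,y_+)$ we have $(\rho-\LL)\phi=-f_+\ge0$, and $\phi\ge0$ at both ends. At a negative interior minimum we would have $(\rho-\LL)\phi\le(\rho-\mu_1)\phi<0$. Hence $\phi\ge0$ here too.

The second equation in \eqref{HJB} follows by interchanging the two stocks, which interchanges purchases and sales.
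\end{proof}

\section{Verification Theorem}

Let $Y=X^2/X^1$.

\begin{thmm}\label{verif}
In the model \eqref{gbm}, $V_n^\pm=x_1w_n^\pm(x_2/x_1)$. For every mandate it is optimal to run the chains of \eqref{spliteq} so that a chain with $j$ trades left makes its next trade when $Y\ge k_j^+$ if it is a purchase, and when $Y\le k_j^-$ if it is a sale.

For the mandate $(1,1,n,n)$ this policy reads as follows. With $j\ge1$ purchases left and a position below $1$, buy when $Y\ge k_j^+$. With $j\ge1$ sales left and a position above $-1$, sell when $Y\le k_j^-$.
\end{thmm}

\begin{proof}
\textbf{Step 1: Chains.}
By induction, $|w_n^\pm(y)|$ is at most a constant times $1+y$. So $\widetilde U_n^\pm(t)=e^{-\rho t}X_t^1w_n^\pm(Y_t)$ has an integrable supremum and tends to $0$. Since $\lambda>0$, the It\^o--Tanaka formula shows that its drift is $-e^{-\rho t}X^1_t(\rho-\LL)w_n^\pm(Y_t)$.

By Theorem \ref{hjb}, $\widetilde U_n^+$ is a supermartingale that dominates $\widetilde U^-_{n-1}-a$. From any stopping time it is a martingale until $Y\ge k_n^+$. At that time, finite or not, it equals $\widetilde U^-_{n-1}-a$. The corresponding statements hold for $\widetilde U_n^-$. Hence $\widetilde U_n^\pm=U_n^\pm$ by induction, and these hitting times are optimal. Theorem \ref{split} gives the policy for every mandate.

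\textbf{Step 2: The mandate $(1,1,n,n)$.}
Of the $j$th trades of the two chains, one is a purchase and one is a sale. Call their times $\tau_j^+$ and $\tau_j^-$, with $\tau_0^\pm=0$. Then
\[
\tau_{j+1}^+=\inf\{t\ge\tau_j^-:Y_t\ge k_{n-j}^+\},\qquad \tau_{j+1}^-=\inf\{t\ge\tau_j^+:Y_t\le k_{n-j}^-\}.
\]
The thresholds move outward as $j$ grows, so both sequences are nondecreasing by induction. Thus $\tau_{j+1}^+$ is the first time at which $j$ purchases and at least $j$ sales have been made and $Y\ge k_{n-j}^+$. This is the stated buying rule. The selling rule is symmetric.
\end{proof}

\section{A Numerical Example}

We take the Walmart and Target parameters of \cite{CTZ}: $\mu_1=0.09696$, $\mu_2=0.14347$, $\sigma_{11}=0.19082$, $\sigma_{12}=\sigma_{21}=0.04036$, $\sigma_{22}=0.13988$, $K=0.001$ and $\rho=0.5$. Then $\delta_1\approx4.1337$ and $\delta_2\approx-5.9922$, and \eqref{rec} gives the following table. The last row is evaluated at $(x_1,x_2)=(1,1.1)$.

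\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$n$&1&2&3&4&5\\\hline
$k_n^-$&0.855&1.003&1.019&1.042&1.046\\\hline
$k_n^+$&1.322&1.281&1.229&1.221&1.209\\\hline
$V(1,1,n,n)$&0.181&0.211&0.220&0.224&0.226\\\hline
\end{tabular}
\end{center}

The entries $k_1^-$, $k_2^+$ and $k_1^+$ are the three thresholds reported in \cite{CTZ} for its two models. The waiting region widens as the trades are used up.

\section{A Second Formulation: Several Pairs and One Budget}

We now consider $d$ pairs with arbitrary dependence. Pair $i$ has position limits $\ell_i,m_i\ge0$, with $c_i=\ell_i+m_i>0$. Its discounted mid price has drift $f^i$ and vanishes at infinity:
\[
Z_t^i=-\E\Big[\int_t^\infty f_s^i\,ds\,\Big|\,\F_t\Big].
\]
It is bought at $Z^i+n^{-3}\kappa^i$ and sold at $Z^i-n^{-3}\kappa^i$, where $\kappa^i\ge0$ is adapted and c\`adl\`ag. A strategy $(B^i,S^i)_{i\le d}$ is admissible if it obeys the position limits and
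\[
\sum_i\max\{B_\infty^i,S_\infty^i\}\le n\qquad\text{almost surely}.
\]
Let $V^{(n)}$ be the supremum of the total reward $J$. We assume the following for each $i$.

\begin{enumerate}
\item[(A1)] $f^i=g^i\xi^i$. The \emph{signal} $\xi^i$ is adapted and c\`adl\`ag, with $P^i_t<\infty$ jumps on $[0,t]$. With these jumps removed it is a continuous semimartingale $\bar\xi^i$, with drift $\alpha^i\,dt$ and quadratic variation $v^i\,dt$. The processes $g^i,v^i$ are adapted and c\`adl\`ag, and they and their left limits are positive.
\item[(A2)] For a random variable $G\ge1$ with moments of all orders,
\[
|\xi_t^i|+|\alpha_t^i|+v_t^i+1/v_t^i+P_t^i\le G(1+t)\qquad\text{for all }t.
\]
\item[(A3)] For some $\gamma>1$, $\varepsilon_0>0$ and $G'\in L^\gamma$, we have $e^{\varepsilon_0t}g_t^i+\kappa_t^i\le G'$ for all $t$.
\end{enumerate}

The model \eqref{gbm} with $K=K_0n^{-3}$ satisfies these assumptions. There
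\begin{gather*}
f=e^{-\rho t}\big[(\rho-\mu_2)X^2-(\rho-\mu_1)X^1\big],\qquad \xi=\log(Y/y_*),\\
\kappa=K_0e^{-\rho t}(X^1+X^2),
\end{gather*}
and $g$ is the logarithmic mean of the two positive terms whose difference is $f$. The same choice works if the return rates switch with a finite Markov chain and stay below $\rho$. It also works if the volatilities are bounded adapted c\`adl\`ag processes with $\lambda$ bounded away from zero. For a discounted Ornstein--Uhlenbeck spread, take $g=e^{-\rho t}$.

Free and unlimited trading earns at most
\[
\overline V=\E\sum_i\int_0^\infty\max\{m_if^i,-\ell_if^i\}\,dt.
\]
Write the position as $B^i-S^i=(m_i-\ell_i)/2+c_i\pi^i/2$, where $|\pi^i|\le1$. Optional projection and Fubini's theorem give
\begin{equation}\label{short}
\overline V-J=\E\sum_i\Big[\frac{c_i}2\int_0^\infty g^i(|\xi^i|-\pi^i\xi^i)\,dt+n^{-3}\int\kappa^i\,d(B^i+S^i)\Big].
\end{equation}

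Let $L^i_t(x)$ be the local time, normalized by $\int_0^t\chi(\xi^i)v^i\,ds=\int\chi(x)L_t^i(x)\,dx$. The drift is absolutely continuous and $v^i>0$, so $L^i$ is jointly continuous, by \cite[Theorem VI.1.7]{RY} applied between jumps. Write $L_t^i=L_t^i(0)$, and define
\[
dA_t^i=c_i\Big(\frac{g_t^i}{96\,v_t^i}\Big)^{1/3}dL_t^i,\qquad A_0^i=0,\qquad A=\sum_iA^i.
\]
For nonnegative optional processes $u=(u^i)$, put
\[
T(u)=\sum_i\int_0^\infty u^i\,dA^i,\qquad I(u)=\E\sum_i\int_0^\infty\big[(u^i)^{-2}+2\kappa^iu^i\big]\,dA^i.
\]
Here $u^i\,dA^i$ represents the fraction of the budget spent on pair $i$. The limiting problem is
\begin{equation}\label{limit}
\RR=\inf\{I(u):\ T(u)\le1\text{ almost surely}\}.
\end{equation}

\section{Properties of Band Strategies}

In this section we fix a pair and drop its index. Fix also $1<\gamma_1<\gamma_2<\gamma$, and put $\sgn0=1$. The \emph{band rule} of half-width $h$ started at $s$ has $\pi_s=\sgn\xi_s$. It switches to $1$ when $\xi\ge h$, switches to $-1$ when $\xi\le-h$, and otherwise stays put.

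\begin{lemm}\label{occ}
For $1\le r<\infty$ there is a constant $C_r$ such that, for all $h>0$ and $t\ge0$,
\[
\Big\|\int_0^t\one_{\{|\xi|\le h\}}\,ds\Big\|_r\le C_r(1+t)^3h,\qquad \|L_t\|_r\le C_r(1+t)^2.
\]
Moreover, $A_\infty\in L^{3\gamma_1}$.
\end{lemm}

\begin{proof}
Apply the It\^o--Tanaka formula to a primitive of $\chi(x)=\max\{-1,\min\{1,x/h\}\}$. This gives
\[
\frac1{2h}\int_0^t\one_{\{|\xi|\le h\}}v\,ds\le2(1+P_t)\sup_{[0,t]}|\xi|+\Big|\int_0^t\chi(\xi)\,d\bar\xi\Big|.
\]
By (A2) and the Burkholder--Davis--Gundy inequality, the right side has $L^r$ norm at most $C_r(1+t)^2$. The first bound follows from $1/v\le G(1+t)$, and the second by letting $h\to0$. Finally, $A_\infty$ is at most a constant times
\[
(GG')^{1/3}\sum_{k\ge0}(k+2)^{1/3}e^{-\varepsilon_0k/3}L_{k+1},
\]
and H\"older's inequality applies.
\end{proof}

Let $\psi(x)=(3x-x^3)/2$ for $|x|\le1$, and $\psi(x)=\sgn x$ otherwise. Then $\psi$ is $C^1$ and $|\psi|\le1$. The next lemma relates lost profit to turnover for an arbitrary strategy.

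\begin{lemm}\label{local}
Fix $s<t$, and let $h\to0$ along a sequence. For each $h$, let $\pi=\pi^h$ be adapted, c\`adl\`ag and of finite variation on $[s,t]$, with $|\pi|\le1$. Then, in probability,
\begin{equation}\label{ident}
\frac1{h^2}\int_s^t(|\xi|-\pi\xi)\one_{\{|\xi|<h\}}v\,dr+\frac{2h}3\int_{(s,t]}\psi(\xi/h)\,d\pi\ \longrightarrow\ L_t-L_s.
\end{equation}
If $\pi^h$ is the band rule of half-width $h$, then
\begin{equation}\label{band}
h\int_{(s,t]}|d\pi|\to L_t-L_s,\qquad \frac1{h^2}\int_s^t(|\xi|-\pi\xi)v\,dr\to\frac{L_t-L_s}3
\end{equation}
in probability, and both sequences are bounded in every $L^r$, $r<\infty$.
\end{lemm}

\begin{proof}
By Lemma \ref{occ}, an integral over $[s,t]$ against $d\bar\xi$ tends to zero in probability if its integrand is bounded by a fixed multiple of $\one_{\{|\xi|\le h\}}$ at almost every time.

We have $\psi''(x)=-3x\one_{\{|x|<1\}}$ almost everywhere. The product rule for $\pi\psi(\xi/h)$ therefore gives
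\[
\frac1{h^2}\int_s^t\pi\xi\one_{\{|\xi|<h\}}v\,dr=\frac{2h}3\int_{(s,t]}\psi(\xi/h)\,d\pi+\frac23\int_s^t\pi_-\psi'(\xi/h)\,d\bar\xi+O(h(1+P_t)).
\]
The error collects the endpoint terms and the jumps of $\xi$, and its constant is absolute. The last two terms tend to zero. The occupation formula gives $h^{-2}\int_s^t|\xi|\one_{\{|\xi|<h\}}v\,dr\to L_t-L_s$. Subtracting proves \eqref{ident}.

For the band rule, $0\le|\xi|-\pi\xi\le2h\one_{\{|\xi|<h\}}$. Also $\xi\,d\pi=h|d\pi|$ except at jumps of $\xi$. Tanaka's formula applied to $|\xi|-\pi\xi$ yields
\[
h\int_{(s,t]}|d\pi|=L_t-L_s+\int_s^t(\sgn\xi-\pi_-)\,d\bar\xi+O(h(1+P_t)).
\]
This proves the first limit in \eqref{band} and its moment bound. The second limit follows from \eqref{ident}, because $\psi(\xi/h)\,d\pi=|d\pi|$. Its moment bound follows from Lemma \ref{occ}.
\end{proof}

A trader who exhausts the budget can lose an amount of order one. To control this on the scale $n^{-2}$, we need a reserve strategy whose number of trades is bounded on every path.

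\begin{lemm}\label{reserve}
There is a finite function $e$ on $[0,\infty)$, with $e(H)\to0$ as $H\to\infty$, such that the following holds. For each real $N\ge1$ there is an adapted c\`adl\`ag process $\hat\pi$, with values $\pm1$ and at most $3N$ switches, for which
\[
\Big\|\int_H^\infty g(|\xi|-\hat\pi\xi)\,dt\Big\|_{\gamma_1}\le\frac{e(H)}{N^2}\qquad\text{for all }H\ge0.
\]
\end{lemm}

\begin{proof}
Put $\tilde\xi_t=\xi_t/(1+t)^3$. For $j\ge0$, let $\pi^j$ be the band rule for $\tilde\xi$ of half-width $h_j=4^j/N$, started at $0$. Let $s_j(t)$ count its switches up to $t$. Integration by parts gives
\[
2h_js_j(t)\le\int_{(0,t]}\tilde\xi\,d\pi^j\le2G+\Big|\int_0^t\pi^j_-\,d\tilde\xi\Big|.
\]
By (A2), the total drift, continuous quadratic variation and sum of absolute jumps of $\tilde\xi$ on $[0,\infty)$ are each at most $4G^2$. So every moment of $h_js_j(\infty)$ is bounded uniformly in $j$ and $N$. Consequently, for each $r$,
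\begin{equation}\label{tail}
\PP\big(s_j(\infty)>2^{-j}N\big)\le C_r2^{-jr}.
\end{equation}

Define $j(t)=\min\{j:s_j(t)\le2^{-j}N\}$ and $\hat\pi_t=\pi_t^{j(t)}$. The process $j(t)$ is adapted, right-continuous and nondecreasing. It is bounded on each path, since $s_j\equiv0$ when $h_j>G$.

There are at most $\sum_j2^{-j}N=2N$ switches at times when $j(t)$ does not change. At most $\lfloor\log_2N\rfloor+1\le N$ changes start from a level with $2^j\le N$. At any higher level, the rule being followed has not yet switched, so changes between such levels cause no switch. The total is at most $3N$.

Let $\Lambda_j=\int_H^\infty g(|\xi|-\pi^j\xi)\,dt$. On $[k,k+1]$ its integrand is at most
\[
2G'e^{-\varepsilon_0k}h_j(k+2)^3\,\one_{\{|\xi|\le h_j(k+2)^3\}}.
\]
Lemma \ref{occ} and H\"older's inequality give
\[
\|\Lambda_j\|_{\gamma_2}\le C\,16^jN^{-2}\sum_{k\ge\lfloor H\rfloor}(k+2)^9e^{-\varepsilon_0k}.
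\]
The integral in the statement is at most $\sum_j\Lambda_j\one_{\{j(\infty)\ge j\}}$. Apply H\"older's inequality and \eqref{tail}, with $r$ so large that $r(1/\gamma_1-1/\gamma_2)>4$. The series in $j$ then converges, which proves the lemma.
\end{proof}

\section{The Limiting HJB Equation}

In this section we study \eqref{limit}. We first bound it by a dual problem, in which a martingale puts a price on the budget.

\begin{lemm}\label{dual}
With the supremum taken over bounded nonnegative c\`adl\`ag martingales,
\[
\RR\le\sup_M\Big\{3\,\E\sum_i\int_0^\infty(M+\kappa^i)^{2/3}\,dA^i-2M_0\Big\}.
\]
\end{lemm}

\begin{proof}
For $\zeta\in L^1$, let $\Phi(\zeta)=\inf\{I(u):T(u)\le\zeta\}$. This function is nonnegative, convex and nonincreasing. The choice $u^i=(1+\kappa^i)^{-1/3}$ gives $\Phi(A_\infty)\le3\,\E[(1+G')^{2/3}A_\infty]<\infty$.

It is also lower semicontinuous. Indeed, suppose $\zeta_k\to\zeta$ in $L^1$ and almost surely, with $T(u_k)\le\zeta_k$ and $I(u_k)\le C$. Each $u_k^i$ is bounded in $L^1(d\PP\,dA^i)$. Koml\'os' theorem \cite{Ko} says that an $L^1$-bounded sequence has a subsequence all of whose further subsequences converge almost everywhere in Ces\`aro mean to one limit. Call the limit $u$. Convexity and Fatou's lemma give $T(u)\le\zeta$ and $I(u)\le C$.

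The Fenchel--Moreau theorem now gives
\[
\RR=\Phi(1)=\sup_{Q\in L^\infty}\Big\{\inf_\zeta\big(\Phi(\zeta)+2\,\E[Q\zeta]\big)-2\,\E Q\Big\}.
\]
Since $\Phi$ is nonincreasing, only $Q\ge0$ matters. Put $M_t=\E[Q\,|\,\F_t]$, $u^i=(M+\kappa^i+\varepsilon)^{-1/3}$ and $\zeta=T(u)$. By optional projection, the infimum is at most $3\,\E\sum_i\int(M+\kappa^i+\varepsilon)^{2/3}dA^i$. Let $\varepsilon\to0$.
\end{proof}

When $\kappa=0$, scaling suggests that the value with remaining budget $F$ is $R_t/F^2$. Dynamic programming then leads to
\begin{equation}\label{back}
R_t=3\,\E\Big[\int_t^\infty R_s^{2/3}\,dA_s\,\Big|\,\F_t\Big].
\end{equation}
By a solution we mean a nonnegative adapted c\`adl\`ag process with $R_0<\infty$.

\begin{lemm}\label{backward}
Let $\kappa^i=0$ for all $i$. Then $\RR$ is the largest initial value of a solution of \eqref{back}. If $R$ is a strictly positive solution, then $R_0=\RR$, and \eqref{limit} is attained by
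\begin{equation}\label{feedback}
u^i=FR^{-1/3},\qquad F_t=\exp\Big(-\int_0^tR^{-1/3}\,dA\Big).
\end{equation}
\end{lemm}

\begin{proof}
\textbf{Step 1: Every solution has $R_0\le\RR$.}
Let $T(u)\le1$, and in this step put $F_t=1+\varepsilon-\sum_i\int_0^tu^i\,dA^i$. By \eqref{back}, optional projection and Fubini's theorem,
\[
\E\int R\,d(F^{-2})=3\,\E\int R^{2/3}(F^{-2}-F_0^{-2})\,dA<\infty.
\]
Since $3z^{2/3}\le u^{-2}+2zu$ for $z,u\ge0$, we obtain
\[
\frac{R_0}{(1+\varepsilon)^2}=\E\sum_i\int\big[3(RF^{-3})^{2/3}-2RF^{-3}u^i\big]\,dA^i\le I(u).
\]

\textbf{Step 2: The reverse bound.}
Suppose $R$ is strictly positive and $R+3\int R^{2/3}dA$ is a martingale. As a strictly positive supermartingale, $R$ is bounded away from zero on compact intervals, path by path. The control \eqref{feedback} has $T(u)=1-F_\infty\le1$. By the product rule, $RF^{-2}+\int u^{-2}dA$ is a nonnegative local martingale. Hence $\RR\le I(u)\le R_0$.

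\textbf{Step 3: Existence.}
Starting from the constant $\varepsilon>0$, iterate the map
\[
R\mapsto\varepsilon+3\,\E\Big[\int_t^\infty R^{2/3}\,dA\,\Big|\,\F_t\Big].
\]
The iterates increase with the number of steps and with $\varepsilon$. Let $z_k$ be the $L^{\gamma_1}$ norm of the supremum of the $k$th iterate. The inequalities of Doob and H\"older give $z_{k+1}\le\varepsilon+Cz_k^{2/3}\|A_\infty\|_{3\gamma_1}$, so $(z_k)$ is bounded.

By dominated convergence and Doob's inequality, the iterates converge uniformly to a fixed point $R^\varepsilon\ge\varepsilon$. In the same way, $R^\varepsilon$ decreases to a solution $R$ of \eqref{back} as $\varepsilon\downarrow0$. Step 2 gives $\RR\le R_0^\varepsilon$, so $R_0=\RR$ by Step 1.
\end{proof}

\section{Verification Theorem}

\begin{thmm}\label{law}
Under {\rm(A1)--(A3)}, $\RR$ is finite and
\[
\lim_{n\to\infty}n^2\big(\overline V-V^{(n)}\big)=\RR.
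\]
The limit is attained by strategies that hold only $-\ell_i$ or $m_i$ shares of pair $i$. If all $\kappa^i$ vanish, $\RR$ is the largest initial value of a solution of \eqref{back}.
\end{thmm}

\begin{proof}
\textbf{Step 1: The lower bound.}
For each $n$ take an admissible strategy, with reward $J_n$, and put $\Theta^i=(B^i+S^i)/(2n)$. Then $\sum_i\Theta^i_\infty\le1$ and $|d\pi^i|\le(4n/c_i)\,d\Theta^i$. For a bounded nonnegative martingale $M$,
\[
\E\sum_i\int M\,d\Theta^i=\E\Big[M_\infty\sum_i\Theta^i_\infty\Big]\le M_0.
\]
Define nonnegative random measures on the time axis by
\[
\mathcal E_n^i(dt)=\frac{c_in^2}2g^i(|\xi^i|-\pi^i\xi^i)\,dt+2(M+\kappa^i)\,d\Theta^i.
\]
By \eqref{short},
\begin{equation}\label{lag}
n^2(\overline V-J_n)\ge\E\sum_i\mathcal E_n^i[0,\infty)-2M_0.
\end{equation}

Pass to a subsequence that realizes the lower limit of the left side. By a diagonal argument, we may assume that \eqref{ident} holds almost surely with $h=\eta/n$, for all $i$, all rational $s<t$ and all rational $\eta>0$.

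Fix such a path, a pair and a rational interval $(s,t]$. Let $\underline g$ and $\underline M$ be the infima of $g/v$ and $M+\kappa$ on this interval. Since $|\psi|\le1$, \eqref{ident} gives
\[
\mathcal E_n(s,t]\ge\frac{c\,\underline g\,\eta^2}2(L_t-L_s)+\Big(2\underline M-\frac43\underline g\,\eta^3\Big)(\Theta_t-\Theta_s)+o(1).
\]
The middle term is nonnegative when $\eta^3\le3\underline M/(2\underline g)$. Letting the rational $\eta$ increase to this bound yields
\[
\liminf_n\mathcal E_n(s,t]\ge3\,\underline M^{2/3}\,c\,(\underline g/96)^{1/3}(L_t-L_s).
\]
This also holds trivially when $\underline M=0$.

Sum over dyadic intervals and refine. A c\`adl\`ag function is continuous outside a countable set, and $dL$ has no atoms. Hence $\liminf_n\mathcal E_n^i[0,\infty)\ge3\int(M+\kappa^i)^{2/3}dA^i$. Fatou's lemma, \eqref{lag} and Lemma \ref{dual} now give
\[
\liminf_n n^2\big(\overline V-V^{(n)}\big)\ge\RR.
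\]
Lemma \ref{reserve}, with $N$ a small multiple of $n$, shows that the left side is finite.

\textbf{Step 2: Choosing the bands.}
Fix $\varepsilon\in(0,1/3)$ and a control $u$ with $T(u)\le1-3\varepsilon$ and $I(u)<\infty$. We may assume $u^i>0$. Put
\begin{equation}\label{eta}
\eta^i=\frac1{u^i}\Big(\frac{3v^i}{2g^i}\Big)^{1/3}.
\end{equation}
Then $u^i\,dA^i=c_i\,dL^i/(4\eta^i)$ and $(u^i)^{-2}dA^i=c_ig^i(\eta^i)^2\,dL^i/(6v^i)$. For $H<\infty$, the random variables
\[
T_H(\eta)=\sum_i\int_0^H\frac{c_i}{4\eta^i}\,dL^i,\qquad
I_H(\eta)=\sum_i\int_0^H\Big[\frac{c_ig^i(\eta^i)^2}{6v^i}+\frac{c_i\kappa^i}{2\eta^i}\Big]dL^i
\]
therefore satisfy $T_H(\eta)\le1-3\varepsilon$ and $\E I_H(\eta)\le I(u)$.

The measure $(1+\kappa^i+g^i/v^i)\,d\PP\,dL^i$ is finite on $\Omega\times[0,H]$. Truncating $\eta^i$ to $[1/k,k]$ raises $(\eta^i)^2$ and $1/\eta^i$ by at most $1/k$. Since $L^i$ is continuous, the truncated process can be approximated in this measure by predictable step processes with the same bounds. So, given $\varepsilon'>0$, we may replace $\eta$ by a predictable step process, on a deterministic partition and with finitely many positive values, such that
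\[
\E I_H(\eta)\le I(u)+\varepsilon',\qquad \PP\big(T_H(\eta)>1-2\varepsilon\big)\le\varepsilon'.
\]

On each interval of the partition, run on pair $i$ the band rule of half-width $\eta^i/n$. Call this the main strategy. Its restarts add a bounded number of trades. Let $T^n$ be the number of shares it trades on $[0,H]$, divided by $2n$. Let $I^n$ be $n^2$ times the sum in \eqref{short}, restricted to $[0,H]$ and without the expectation.

We claim that $T^n\to T_H(\eta)$ and $I^n\to I_H(\eta)$ in probability. The limits \eqref{band} hold on every subinterval. Along subsequences they thus give almost sure weak convergence to measures without atoms. We may therefore insert the c\`adl\`ag weights $g^i/v^i$ and $\kappa^i$, which proves the claim. By Lemma \ref{local}, (A2) and (A3), $I^n$ is bounded in $L^{\gamma_1}$. Hence $\E I^n\to\E I_H(\eta)$.

\textbf{Step 3: Enforcing the budget.}
Let $\tau$ be the smaller of $H$ and the first time at which the main strategy has traded more than $2(1-\varepsilon)n$ shares. Follow the main strategy strictly before $\tau$. From $\tau$ on, follow the reserve strategies of Lemma \ref{reserve} with $N=\varepsilon n/(2\sum_ic_i)$.

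The reserve phase trades at most $\frac32\varepsilon n+O(1)$ shares. Since $2\max\{B^i,S^i\}\le B^i+S^i+c_i$, the combined strategy is admissible for large $n$. Step 2 gives $\limsup_n\PP(\tau<H)\le\varepsilon'$. By Lemma \ref{reserve} and H\"older's inequality,
\[
\limsup_nn^2\big(\overline V-V^{(n)}\big)\le I(u)+\varepsilon'+\frac C{\varepsilon^2}\Big[e(0)(\varepsilon')^{1-1/\gamma_1}+e(H)\Big]+2\varepsilon\,\E G'.
\]
Here $C$ depends only on the $c_i$, and the last term bounds the commissions of the reserve phase.

Let $\varepsilon'\to0$ and then $H\to\infty$. Scaling controls by $1-3\varepsilon$ shows that $I(u)$ can be taken as close as we like to a number at most $(1-3\varepsilon)^{-2}\RR$. Letting $\varepsilon\to0$ proves the upper bound. The last assertion is Lemma \ref{backward}.
\end{proof}

Suppose that commissions vanish and that \eqref{back} has a strictly positive solution. Then \eqref{feedback} and \eqref{eta} give pair $i$ the half-width
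\[
h_t^i=\frac1{nF_t}\Big(\frac{3v_t^iR_t}{2g_t^i}\Big)^{1/3},
\]
where $nF_t$ is the number of round trips left in the limiting problem. The pairs interact only through $R$ and $F$. The strategies in the proof approximate these bands and keep a small reserve. We do not claim asymptotic optimality for the unmodified rule.

\section{A Numerical Example}

We return to one pair in the model \eqref{gbm}, with $K=0$. On $\{\xi=0\}$ we have $g=(\rho-\mu_1)e^{-\rho t}X^1$ and $v=2\lambda$. Put
\[
R_t=\frac{9c^3|\delta_1\delta_2|}{8\delta^3}\,e^{-\rho t}X_t^1\min\big\{(Y_t/y_*)^{\delta_1},(Y_t/y_*)^{\delta_2}\big\}.
\]
By \eqref{roots}, $R^{-1/3}dA=(\delta/6)\,dL$. By the It\^o--Tanaka formula, $R+(\delta/2)\int R\,dL$ is a local martingale. Since $R$ has an integrable supremum and tends to zero, it is a strictly positive solution of \eqref{back}. Hence $\RR=R_0$. On $\{\xi=0\}$, the half-width of the band in $\log Y$ is $3c/(2\delta nF_t)$.

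For the return rates, volatilities and discount rate of Section 6, with $\ell=m=1$ and $Y_0=y_*$, the shortfall is asymptotically about $0.215\,x_1/n^2$. The half-width is about $0.296$ divided by the number of round trips left.

\end{document}
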